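\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{que}[thm]{Question}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}

\title{Exact Averaging and Differential Transcendence for Lyapunov Exponents of Bernoulli-switched Systems with Mode-dependent Dwell Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the switched system
\[
\dot x(t)=A_{\sigma(t)}x(t),\qquad A_1,\dots,A_N\in\R^{n\times n},
\]
in which the modes are drawn independently, mode $i$ being chosen with probability $\alpha_i$ and then held for a time $h_i$. Dai proved that, for a solvable family, almost sure stability is decided by the averaged matrix. We prove a converse that applies to each individual family. The whole Lyapunov spectrum is given by the averaged matrix for all $\alpha$ and $h$ if and only if the generated Lie algebra is solvable plus compact. For any other family the spectrum is not even an algebraic function of $(\alpha,h)$. We further show that, if $n\ge2$, the family is irreducible and one mode has a simple dominant eigenvalue, then for almost every $h$ the top exponent is differentially transcendental in the probability of that mode: it is real analytic, but satisfies no algebraic differential equation. If in addition the modes have no common invariant cone, the same holds for equal dwell times, outside a countable set of values.
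\end{abstract}

\noindent\textbf{Key words.} Switched system, random switching, Lyapunov exponent, solvable Lie algebra, differential transcendence

\smallskip
\noindent\textbf{AMS subject classifications.} Primary: 37H15, 93E15. Secondary: 93C30, 60B20, 12H05

\section{Introduction}\label{sec1}
Let $\cA=(A_1,\dots,A_N)$, $N\ge2$, be a family of real $n\times n$ matrices, and put $\R_+=(0,\infty)$. This paper is concerned with the randomly switched system
\begin{equation}\label{eq1.1}
\dot x(t)=A_{\sigma(t)}x(t),\qquad x(0)\in\R^n\text{ and }t\in\R_+ .
\end{equation}
The law of the signal $\sigma$ is specified by a positive probability vector $\alpha=(\alpha_1,\dots,\alpha_N)$ and by dwell times $h=(h_1,\dots,h_N)\in\R_+^N$. Independent indices $\iota_1,\iota_2,\dots$ are drawn with law $\alpha$, and at the $j$th step $\sigma$ takes the value $\iota_j$ for a time $h_{\iota_j}$.

Write $g_i=e^{h_iA_i}$. The \emph{Lyapunov exponents} $\Lambda_1(\alpha,h)\ge\dots\ge\Lambda_n(\alpha,h)$ are defined by the almost sure limits
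\[
\Lambda_1+\dots+\Lambda_k=\lim_{j\to\infty}\frac1j\log\|\wedge^k(g_{\iota_j}\cdots g_{\iota_1})\| .
\]
Dividing them by $\sum_i\alpha_ih_i$ gives the growth rates per unit time. Thus \eqref{eq1.1} is almost surely exponentially stable exactly when $\Lambda_1<0$.

For a matrix $A$, let $s_1(A)\ge\dots\ge s_n(A)$ be the real parts of its eigenvalues. The \emph{averaged matrix} is $\bar A=\sum_i\alpha_ih_iA_i$. Dai \cite[Theorem~4.2]{Dai} took $h=(1,\dots,1)$ and proved that, if the Lie algebra generated by $\cA$ is solvable, then \eqref{eq1.1} is almost surely exponentially stable if and only if $s_1(\bar A)<0$. Solvability survives a rescaling of the modes, so this holds for every $h$. Behind the criterion lies the identity
\begin{equation*}
\Lambda_k(\alpha,h)=s_k(\bar A),\qquad k=1,\dots,n,\tag{$\star$}
\end{equation*}
which says that averaging is exact however slow the switching is. Dai asked which conditions guarantee almost sure stability, and whether solvability can be dropped \cite[Questions~1.1 and~1.7]{Dai}. Examples with Markovian switching \cite{LMR} show that the average can be misleading. They leave open the following question.

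\begin{que}\label{que1.1}
Exactly which families satisfy $(\star)$? For the other families, can $(\star)$ be replaced by some other explicit formula?
\end{que}

Let $\mathfrak g$ be the real Lie algebra generated by $\cA$. We call it \emph{solvable plus compact} if its quotient by its radical is compact or zero. Our first result is as follows.

\begin{thm}\label{thm1.2}
For any family $\cA$, the following statements are equivalent.
\begin{enumerate}
\item[\rm(1)] $\mathfrak g$ is solvable plus compact.
\item[\rm(2)] The identity $(\star)$ holds for all $\alpha$ and all $h\in\R_+^N$.
\item[\rm(3)] There is a nonzero real polynomial $R$ such that $R(\alpha_2,\dots,\alpha_N,h,\Lambda_k(\alpha,h))=0$ for all $k$, all $\alpha$ and all $h\in\R_+^N$.
\end{enumerate}
\end{thm}

In particular, the Lyapunov spectrum is semialgebraic in $(\alpha,h)$ only when it is given by $(\star)$. One might still hope for a formula with logarithms, integrals or special functions. The next two theorems address this.

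A real analytic function $f$ on an interval is \emph{differentially transcendental} if $Q(p,f,f',\dots,f^{(r)})\not\equiv0$ for every $r\ge0$ and every nonzero complex polynomial $Q$. Such a function cannot be built from algebraic, exponential, logarithmic and hypergeometric functions of $p$ by finitely many arithmetic operations, compositions and indefinite integrations, whatever constants are allowed. Fix a positive probability vector $\beta=(\beta_2,\dots,\beta_N)$ and put
\[
\alpha(p)=(1-p,\,p\beta_2,\dots,p\beta_N),\qquad 0<p<1 .
\]
A family of matrices is \emph{irreducible} if its only common invariant subspaces are $\{0\}$ and $\R^n$.

\begin{thm}\label{thm1.3}
Let $\cA$ be irreducible, and assume that $s_k(A_1)>s_{k+1}(A_1)$ for some $1\le k<n$. Then for Lebesgue-a.e.\ $h\in\R_+^N$ there is $p_0\in(0,1]$ such that
\[
p\mapsto(\Lambda_1+\dots+\Lambda_k)(\alpha(p),h)
\]
is real analytic and differentially transcendental on $(0,p_0)$. If $k=1$, one can take $p_0=1$.
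\end{thm}

Equal dwell times form a null set, so they need a separate statement.

\begin{thm}\label{thm1.4}
Let $n\ge2$ and $s_1(A_1)>s_2(A_1)$. Assume that no closed convex cone other than $\{0\}$ and $\R^n$ is invariant under all the maps $e^{tA_i}$, $t\ge0$. Then, for $h=(t,\dots,t)$ with $t$ outside a countable subset of $\R_+$, the function $p\mapsto\Lambda_1(\alpha(p),h)$ is real analytic and differentially transcendental on $(0,1)$.
\end{thm}

For instance, this applies in the plane when $A_1$ has distinct real eigenvalues and $A_2$ has nonreal ones. The consequence for stability is the following.

\begin{cor}\label{cor1.5}
Let $\cA$ and $h$ be as in Theorem~\ref{thm1.3} with $k=1$, or as in Theorem~\ref{thm1.4}. Then $\Lambda_1(\alpha(p),h)\ne s_1(\bar A)$ for all $p$ outside a discrete subset of $(0,1)$. For each such $p$ there is an open interval of numbers $c$ for which, with modes $A_i-cI$, exactly one of the randomly switched system and the averaged system is exponentially stable.
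\end{cor}

\begin{remark}
The dwell times must be allowed to vary in Theorem~\ref{thm1.2}. The matrices
\[
A_1=2\pi\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad A_2=2\pi\begin{pmatrix}0&-2\\1/2&0\end{pmatrix}
\]
generate $\mathfrak{sl}_2(\R)$, yet for $h=(1,1)$ both sides of $(\star)$ vanish for every $\alpha$. Nor can that theorem be stated for $\Lambda_1$ alone, since a large scalar block can hide all the other blocks.
\end{remark}

Let us compare these results with earlier work. The solvable plus compact class was brought into switching theory by Agrachev and Liberzon \cite{AL}, who studied arbitrary switching between stable modes. The implication (1)$\Rightarrow$(2) is an easy combination of their ideas with those of \cite{Dai}; the new part of Theorem~\ref{thm1.2} is the converse. The converse in \cite{AL} is of a different kind, since it chooses new generators of the Lie algebra, whereas here the modes are given.

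Protasov and Voynov \cite{PV} showed that an irreducible system with the same growth rate under \emph{every} signal is skew-symmetric up to a shift and a change of basis. Chitour, Mazanti, Monmarch\'e and Sigalotti \cite[Proposition~4.1]{CMMS} reached the same conclusion when a strongly connected Markovian signal attains the worst-case growth rate. Both hypotheses determine the spectral radius of every product of the flows. Our hypotheses concern only averages, in which deviations of opposite signs could cancel.

Peres \cite{Peres} proved that a simple top exponent is analytic in the probabilities; see \cite{ADM,Thiam} for recent extensions. Schulz-Baldes \cite{SB} studied low density expansions for the Anderson model, where the frequent matrix is elliptic. The unsolvability results of Kozyakin \cite{Koz} and of Tsitsiklis and Blondel \cite{TB} concern formulas or algorithms valid for a whole class of matrices. We know of no earlier theorem excluding a closed formula in the probabilities for a prescribed family of modes.

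The idea of the proof is to expand $\Lambda_1$ at $p=0$ and to regard each Taylor coefficient as a function of a complex dwell time. The $m$th coefficient has logarithmic singularities at zeros of matrix coefficients of products containing $m$ rarely used modes. The new singularities have positive weights, so they cannot cancel. Detecting unsolvability through new singularities of successive coefficients is in the spirit of Guttmann and Enting \cite{GE}.

The paper is arranged as follows. Section~\ref{sec2} collects known facts. Section~\ref{sec3} defines the coefficients and proves that infinitely many of them are algebraically independent. Section~\ref{sec4} shows that they are the Taylor coefficients of $\Lambda_1$. Theorems~\ref{thm1.3} and~\ref{thm1.4} and Corollary~\ref{cor1.5} are proved in Section~\ref{sec5}, and Theorem~\ref{thm1.2} in Section~\ref{sec6}.

We end this section with two points that our arguments do not settle.

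\begin{que}
Does $(\star)$ for all $\alpha$ and all equal dwell times already imply that $\mathfrak g$ is solvable plus compact? Is $\Lambda_1$ differentially transcendental in $p$, for a.e.\ $h$, for every irreducible family outside this class?
\end{que}

\section{Composition factors and random products}\label{sec2}
In a suitable basis all the $A_i$ are block upper-triangular with irreducible diagonal blocks, the \emph{composition factors}. We call a factor \emph{conformal} if, for some inner product, each $A_i$ acts on it as a real scalar plus a skew-symmetric map. The next lemma is standard; compare \cite{AL}.

\begin{lem}\label{lem2.1}
$\mathfrak g$ is solvable plus compact if and only if every composition factor is conformal.
\end{lem}

\begin{proof}
The image of $\mathfrak g$ on an irreducible factor $V$ is the direct sum of its center $\mathfrak z$ and a semisimple algebra $\mathfrak s$ \cite[Chapter~I, \S6]{Bou}. By Schur's lemma, $\mathfrak z$ and $I$ generate a field. Hence $\mathfrak z\subset\R I+\R K$, where $K$ commutes with $\mathfrak s$ and either $K=0$ or $K^2=-I$. If $\mathfrak g$ is solvable plus compact, then $\mathfrak s$ is compact. So $\mathfrak s+\R K$ generates a compact group, which preserves an inner product.

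Conversely, if all factors are conformal, we obtain a homomorphism $\mathfrak g\to\bigoplus_V(\R\oplus\mathfrak{so}(V))$ with nilpotent kernel. A Levi subalgebra then embeds in $\bigoplus_V\mathfrak{so}(V)$, and so it is compact.
\end{proof}

We call $h_i$ \emph{nonresonant} if $2\pi/h_i$ is not a rational linear combination of the imaginary parts of the eigenvalues of $A_i$. This excludes countably many values. The vector $h$ is nonresonant if all its entries are. Recall that $(g_i)$ is \emph{strongly irreducible} if it preserves no finite union of proper nonzero subspaces.

\begin{lem}\label{lem2.2}
Let $\cA$ be irreducible and $h$ nonresonant. Then $(g_i)$ is strongly irreducible. If $A_i$ has purely imaginary spectrum and semisimple part $S$, then the positive powers of $e^{h_iS}$ are dense in the torus $\overline{\{e^{tS}:t\in\R\}}$.
\end{lem}

\begin{proof}
A member of an invariant finite union of subspaces is invariant under all the $g_i^q$, for some integer $q\ge1$ (discard members contained in others). The function $z\mapsto e^{qh_iz}$ is injective on the spectrum of $A_i$ and has nonzero derivative. Hence $A_i$ is a polynomial in $g_i^q$, and the first claim follows. The second is Kronecker's theorem.
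\end{proof}

We shall use the following facts about independent products of $g_1,\dots,g_N\in GL_n(\R)$ with positive weights $\alpha$. See also \cite{BL}.
\begin{enumerate}
\item[(F1)] The exponents of a block triangular family are those of its diagonal blocks, counted with multiplicity \cite{Key}.
\item[(F2)] If $(g_i)$ is irreducible, then
\[
\Lambda_1=\sum_i\alpha_i\int\log\frac{|g_ix|}{|x|}\,d\nu([x])
\]
for every stationary probability measure $\nu$ on projective space, and $\Lambda_1$ is continuous in the matrices at $(g_i)$ \cite{FK}.
\item[(F3)] If $(g_i)\subset SL_n(\R)$ is strongly irreducible and lies in no compact group, then $\Lambda_1>0$ \cite{Fur}.
\item[(F4)] If $n\ge2$, $(g_i)$ is strongly irreducible, and $g_1$ has an algebraically simple eigenvalue of strictly largest modulus, then $\Lambda_1>\Lambda_2$ \cite{GR}. Consequently $\Lambda_1$ is real analytic in $\alpha$ on the open simplex \cite{Peres}.
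\end{enumerate}

\section{Cluster sums and their singularities}\label{sec3}
In this section $\cA$ is irreducible, $n\ge2$, and $0=s_1(A_1)>s_2(A_1)$. Choose a real row vector $u$ and a real column vector $v$ with $uA_1=0$, $A_1v=0$ and $uv=1$.

We treat two families of matrices $g_i(t)$, entire in $t$, each with a domain $\Omega\supset\R_+$.
\begin{enumerate}
\item[(I)] $g_1(t)=e^{h_1A_1}$ with a fixed nonresonant $h_1$, and $g_i(t)=e^{t\tau_iA_i}$ for $i\ge2$ with fixed $\tau_i>0$. Here $\Omega=\C$.
\item[(II)] $g_i(t)=e^{tA_i}$ for all $i$, and the cone hypothesis of Theorem~\ref{thm1.4} holds. Here $\Omega$ is the open sector where $\operatorname{Re}(t\mu)<0$ for all nonzero eigenvalues $\mu$ of $A_1$.
\end{enumerate}
In both cases, each compact subset of $\Omega$ admits $C$ and $\rho<1$ such that on it
\begin{equation}\label{eq3.1}
\|g_1(t)^j-vu\|+\|\wedge^2g_1(t)^j\|\le C\rho^j\qquad\forall j\ge0 .
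\end{equation}

\subsection{Clusters}
The letters $2,\dots,N$ are called \emph{rare}. For a word $w$ in $1,\dots,N$, let $r(w)$ be its number of rare letters and $\ell(w)$ its number of $1$'s. Let $\beta_w$ be the product of the $\beta_i$ over its rare letters. Let $g_w$ be the corresponding product of matrices, in the order written, and put
\[
F_w(t)=u\,g_w(t)\,v .
\]
Then $F_w(0)=1$, and $F_w$ is unchanged if $1$'s are added at either end of $w$. Define
\[
Z_m=\{t\in\Omega:\ F_w(t)=0\text{ for some }w\text{ with }r(w)\le m\},\qquad Z_0=\emptyset .
\]

A \emph{cluster} is a nonempty word whose first and last letters are rare. Let $\cC_m$ be the set of clusters with $r(w)=m$. Put $\gamma_w=F_w$ for $w\in\cC_1$. For a cluster $w=ayb$ with end letters $a$ and $b$, put
\begin{equation}\label{eq3.2}
\gamma_w=\frac{F_{ayb}\,F_y}{F_{ay}\,F_{yb}} .
\end{equation}
Second differences of this kind are familiar from the avalanche principle \cite{GS}.

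\begin{lem}\label{lem3.1}
Let $m\ge1$.
\begin{enumerate}
\item[\rm(1)] $Z_m$ is countable and closed in $\Omega$. On each compact subset of $\Omega\setminus Z_m$, the functions $|F_w|$ with $r(w)\le m$ are uniformly bounded above and away from zero.
\item[\rm(2)] On each compact subset of $\Omega\setminus Z_{m-1}$ we have $|\gamma_w-1|\le C\rho^{\ell(w)}$ for all $w\in\cC_m$, with some $C$ and some $\rho<1$.
\end{enumerate}
\end{lem}

\begin{proof}
Each $F_w$ is a nonzero entire function, so $Z_m$ is countable. The upper bound follows from \eqref{eq3.1}. Now let $t_j\to t\in\Omega\setminus Z_m$ and $r(w_j)\le m$. Along a subsequence, the $w_j$ have the same rare letters in the same order, and each run of $1$'s has a length that is constant or tends to infinity. By \eqref{eq3.1}, $F_{w_j}(t_j)$ then tends to a finite product of values $F_{w}(t)$ with $r(w)\le m$. This product is nonzero, which proves both closedness and the lower bound.

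Statement (2) is trivial for $m=1$, as $\cC_1$ is finite. For $m\ge2$,
\[
F_{ayb}F_y-F_{ay}F_{yb}=(ug_a\wedge u)(\wedge^2g_y)(g_bv\wedge v).
\]
This is $O(\rho^{\ell(w)})$ by \eqref{eq3.1}, while (1) bounds the denominator of \eqref{eq3.2} from below.
\end{proof}

The number of $w\in\cC_m$ with $\ell(w)=\ell$ grows polynomially in $\ell$. So for $t\in\R_+\setminus Z_m$ we may define
\begin{equation}\label{eq3.3}
\phi_m(t)=\sum_{j=1}^m\ \sum_{w\in\cC_j}(-1)^{m-j}\binom{\ell(w)}{m-j}\,\beta_w\log|\gamma_w(t)| .
\end{equation}
This is the coefficient of $p^m$ in the formal series
\[
\sum_{j\ge1}p^j\sum_{w\in\cC_j}\beta_w(1-p)^{\ell(w)}\log|\gamma_w(t)| .
\]

\subsection{Algebraic independence}
\begin{lem}\label{lem3.2}
The set $\mathcal M=\{m\ge1:Z_m\ne Z_{m-1}\}$ is infinite.
\end{lem}

\begin{proof}
Suppose instead that $Z:=\bigcup_mZ_m$ equals $Z_{m_0}$ for some $m_0$.

\emph{Family} (I). Repeating every rare letter of $w$ exactly $q$ times changes $F_w(t)$ into $F_w(qt)$. So $z\in Z$ implies $z/q\in Z$ for all $q\ge1$. As $Z$ is closed in $\C$ and $0\notin Z$, it is empty. Thus every $F_w$ is a zero-free entire function of exponential type, and Hadamard's theorem gives $F_w(t)=e^{tF_w'(0)}$.

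Now $F_w'(0)$ is the sum of $\tau_i\,uA_iv$ over the rare letters $i$ of $w$. Hence $F_{wi}=F_wF_i$, that is,
\[
ug_w(g_iv-F_iv)=0
\]
for all words $w$ and all letters $i$. Choose $t>0$ making the dwell times nonresonant. By Lemma~\ref{lem2.2} the vectors $ug_w$ span the dual space. So $\R v$ is invariant under all the $g_i$, which contradicts Lemma~\ref{lem2.2} since $n\ge2$.

\emph{Family} (II). Some product $g$ of maps $e^{t_jA_{i_j}}$, $t_j>0$, satisfies $ugv<0$. Otherwise the vectors $gv$ would generate a nonzero invariant closed convex cone inside a half-space. By continuity we may take all $t_j$ rational. Then $F_w(t)<0$ for some word $w$ and some $t>0$, so $F_w$ has a zero $z>0$. Repeating every letter $q$ times gives $z/q\in Z$ for all $q$.

On the other hand $\sup_{s\ge0}\|e^{sA_1}\|<\infty$. So $F_w(t)=1+O(t)$ as $t\downarrow0$, uniformly over words with $r(w)\le m_0$. Hence $z/q\notin Z_{m_0}$ for large $q$, a contradiction.
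\end{proof}

\begin{prop}\label{prop3.3}
For all but countably many $t\in\R_+$, no $F_w(t)$ vanishes and the numbers $\phi_m(t)$, $m\in\mathcal M$, are algebraically independent over $\Q$.
\end{prop}

\begin{proof}
Replace $\log|\gamma_w|$ by $\gamma_w'/\gamma_w$ in \eqref{eq3.3}. By Lemma~\ref{lem3.1}, this defines a meromorphic function $\psi_m$ on $\Omega\setminus Z_{m-1}$, holomorphic off $Z_m$, and equal to $\phi_m'$ on $\R_+\setminus Z_m$.

Let $z\in Z_m\setminus Z_{m-1}$. Near $z$, the terms with $j<m$ are holomorphic. For $w\in\cC_m$, the function $\gamma_w$ is $F_w$ times a nonvanishing holomorphic function. Only finitely many of these $\gamma_w$ have zeros near $z$, by Lemma~\ref{lem3.1}(2). So $z$ is isolated in $Z_m$, and
\begin{equation}\label{eq3.4}
\operatorname{Res}_z\psi_m=\sum_{w\in\cC_m}\beta_w\operatorname{ord}_zF_w>0 .
\end{equation}

Let $m_1<\dots<m_d$ belong to $\mathcal M$, and let $U\subset\R_+\setminus Z_{m_d}$ be an open interval. We show by induction on $d$ that the functions $\phi_{m_1},\dots,\phi_{m_d}$ on $U$ are algebraically independent over $\C$. Suppose that $Q(\phi_{m_1},\dots,\phi_{m_d})=0$ on $U$.

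As primitives of the $\psi_{m_j}$, these functions continue analytically along every path in $\Omega\setminus Z_{m_d}$. This open set is connected, because $Z_{m_d}$ is countable. Continue the relation to the vicinity of a point $z\in Z_{m_d}\setminus Z_{m_d-1}$. By \eqref{eq3.4}, each small turn around $z$ adds the same nonzero constant to $\phi_{m_d}$. It leaves $\phi_{m_1},\dots,\phi_{m_{d-1}}$ unchanged. So the polynomial $Q(\phi_{m_1},\dots,\phi_{m_{d-1}},\cdot)$ has infinitely many roots, and its coefficients vanish identically. Continuing back to $U$ and using the induction hypothesis gives $Q=0$.

Hence, for each nonzero $Q$ with rational coefficients, the real analytic function $Q(\phi_{m_1},\dots,\phi_{m_d})$ has countably many zeros in $\R_+\setminus Z_{m_d}$. Discard these zeros for all choices of $Q$ and of the indices, together with $\bigcup_mZ_m$.
\end{proof}

\section{The top exponent near a vertex of the simplex}\label{sec4}
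We keep the setting of Section~\ref{sec3} and fix $t>0$ such that the dwell times are nonresonant and no $F_w(t)$ vanishes. We drop $t$ from the notation and write $\Lambda(p)=\Lambda_1(\alpha(p),h)$. The aim of this section is the following result.

\begin{prop}\label{prop4.1}
$\Lambda$ extends to a $C^\infty$ function on an interval $[0,p_1)$, and its Taylor series at $0$ is $\sum_{m\ge1}\phi_mp^m$.
\end{prop}

Choose a Euclidean norm in which $|v|=1$, $v\perp\ker u$, and $g_1$ has norm $\rho<1$ on $\ker u$. Then $|ux|\le|x|$, $\|g_1\|=1$ and $\|\wedge^2g_1\|\le\rho$. Put $\Gamma=\max_i\|g_i^{\pm1}\|$. Let $X_j=g_{\iota_j}\cdots g_{\iota_1}X_0$ be the Markov chain on projective space. Throughout, $p\le1/2$, and constants do not depend on $p$.

\subsection{Excursions towards the repelling hyperplane}
We assume no invariant cone, so the chain may come arbitrarily close to $\ker u$. We first show that it spends very little time there.

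\begin{lem}\label{lem4.2}
For every integer $M\ge1$ there are $\varepsilon\in(0,1)$ and $C$ such that the set $D=\{[x]:|ux|\ge\varepsilon|x|\}$ satisfies
\[
\E\,\#\{0\le j<J:X_j\notin D\}\le C\,(p^{-n}+Jp^{M+1-n})
\]
for all $J$ and all $X_0$. In particular, $\nu(D^c)\le Cp^{M+1-n}$ for every stationary probability measure $\nu$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem3.1} there is $c\in(0,1]$ with $|F_w|\ge c$ whenever $r(w)\le M$. For such words also $\|g_w\|\le\Gamma^M$. Put $\varepsilon=c/(4\Gamma^M)$ and
\[
O=\{[v+y]:uy=0,\ |y|\le2\varepsilon\}.
\]
Then $g_wO\subset D$ whenever $r(w)\le M$. Choose $T\ge1$ with $g_1^TD\subset O$.

By irreducibility, for every $x\ne0$ some word $w$ of length less than $n$ has $ug_wx\neq0$. By compactness, $|ug_wx|/|g_wx|$ can be taken uniformly bounded below. A bounded number of further $1$'s then brings the point into $O$. So from any state the chain enters $O$ within a bounded number of steps with probability at least $c'p^n$. The expected hitting time of $O$ is therefore at most $Cp^{-n}$.

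Now start in $O$ and look at the next $(M+1)T+M$ letters. If at most $M$ of them are rare, they contain a run of $T$ ones, and the chain returns to $O$ without leaving $D$. The opposite event has probability at most $Cp^{M+1}$, and given this event the expected return time is at most $Cp^{-n}$. So an excursion from $O$ spends an expected time at most $Cp^{M+1-n}$ outside $D$. At most $J$ excursions begin before time $J$, which proves the estimate. Integrating it against $\nu$, dividing by $J$ and letting $J\to\infty$ gives the last claim.
\end{proof}

With this $\varepsilon$, put
\[
\chi(x)=\log\max\{|ux|,\varepsilon|x|\},\qquad \omega(i,[x])=\chi(g_ix)-\chi(x).
\]
The function $\chi-\log|\cdot|$ is bounded on projective space. So $\omega$ is bounded, and it may replace $\log(|g_ix|/|x|)$ in (F2). If $[x]$ and $[g_ix]$ lie in $D$, then $\omega(i,[x])=\log|ug_ix/ux|$. Since $g_1D\subset D$, we have
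\begin{equation}\label{eq4.1}
\omega(1,\cdot)=0\quad\text{on }D .
\end{equation}

\subsection{The asymptotic expansion}
\begin{lem}\label{lem4.3}
For every $K\ge1$, we have $\Lambda(p)=\sum_{m=1}^K\phi_mp^m+O(p^{K+1})$ as $p\downarrow0$.
\end{lem}

\begin{proof}
Fix $M\ge2n$, take $D$ from Lemma~\ref{lem4.2}, and let $J=\lceil p^{-1/2}\rceil$. Give $X_0$ a stationary law, independent of the letters, and represent it by a unit vector $x$. Write $y=\iota_J\cdots\iota_1$ and $a=\iota_{J+1}$. By (F2),
\[
\Lambda(p)=\E\,\omega(a,X_J).
\]
Let $G$ be the event that $r(ay)\le M$ and $X_0,\dots,X_{J+1}\in D$. Its complement has probability at most
\[
C(Jp)^{M+1}+CJp^{M+1-n}=O(p^{M/2}).
\]

On $G$, we have $|ux|\ge\varepsilon$, and by \eqref{eq4.1} at most $M$ increments of $\chi$ along the trajectory are nonzero. So $|ug_yx|$ and $|ug_{ay}x|$ are bounded above and away from zero. The same holds for $|F_y|$ and $|F_{ay}|$. Moreover
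\[
(ug_{ay}x)F_y-F_{ay}(ug_yx)=(ug_a\wedge u)(\wedge^2g_y)(x\wedge v)=O(\rho^J).
\]
Consequently, on $G$,
\[
\omega(a,X_J)=\log|F_{ay}/F_y|+O(\rho^J).
\]

Let $\Sigma$ be the sum of $\log|\gamma_w|$ over those clusters $w$ with $r(w)\le M$ that are left factors of the word $ay$. It has at most $M$ terms, so it is bounded by Lemma~\ref{lem3.1}. On $G$, the product of these $\gamma_w$ telescopes by \eqref{eq3.2}, and $\Sigma=\log|F_{ay}/F_y|$. (Both sides vanish if $a=1$.) Hence $\Lambda(p)=\E\Sigma+O(p^{M/2})$.

A given $w\in\cC_j$ of length at most $J+1$ is a left factor of $ay$ with probability $p^j\beta_w(1-p)^{\ell(w)}$. By Lemma~\ref{lem3.1}(2), adding the corresponding terms for longer clusters causes an error exponentially small in $J$. Therefore
\[
\Lambda(p)=\sum_{j=1}^Mp^j\sum_{w\in\cC_j}\beta_w(1-p)^{\ell(w)}\log|\gamma_w|+O(p^{M/2}).
\]
Each inner sum is analytic near $p=0$, again by Lemma~\ref{lem3.1}(2). Take $M\ge2K+2$ and compare with \eqref{eq3.3}.
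\end{proof}

\subsection{Proof of Proposition~\ref{prop4.1}}
To differentiate the expansion we need rough bounds on derivatives. We use the contraction method of Le~Page \cite{LP} and Peres \cite{Peres}, keeping track of $p$.

\begin{lem}\label{lem4.4}
For small $p$, $\Lambda$ extends holomorphically to the disc $|z-p|<cp^{n+2}$, and is bounded there by $Cp^{-n-1}$.
\end{lem}

\begin{proof}
Let $J=\lceil p^{-n-1}\rceil$ and $W=g_{\iota_J}\cdots g_{\iota_1}$. By \eqref{eq4.1} and Lemma~\ref{lem4.2} with $M=n$, we have $\E\log|Wx|\ge-CJp$ for every unit vector $x$. Also
\[
\E\log\|\wedge^2W\|\le J\big((1-p)\log\rho+2p\log\Gamma\big).
\]
Use the projective distance $d([x],[y])=|x\wedge y|/(|x||y|)\le1$. For distinct points put
\[
\xi=\log\frac{d([Wx],[Wy])}{d([x],[y])} .
\]
Then $|\xi|\le CJ$, and the two estimates above give $\E\xi\le-cJ$ for small $p$, uniformly in the points. Take $\delta=c_1/J$ with $c_1>0$ small. The inequality $e^s\le1+s+s^2$ for $|s|\le1$ gives $\E e^{\delta\xi}\le\theta$, with $\theta<1$ independent of $p$.

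Let $[f]$ be the $\delta$-H\"older seminorm, and define $P_zf([x])=\sum_i\alpha_i(z)f([g_ix])$ for complex $z$. Fix $b\in(0,1)$ with $e^b\theta<1$. If $|z-p|<bp/J$, then $|\alpha_i(z)|\le(1+b/J)\alpha_i(p)$. Hence
\[
[P_z^Jf]\le e^b\theta\,[f],\qquad [P_z^jf]\le C[f]\quad(0\le j\le J).
\]
The function $f_z([x])=\sum_i\alpha_i(z)\log(|g_ix|/|x|)$ is uniformly bounded and Lipschitz. So $\sum_{j\ge0}[P_z^jf_z]\le CJ$, with geometric convergence.

Since $P_z1=1$, we have $|P_zf-f|\le2[f]$ for every $f$. Thus $P_z^jf_z$ converges uniformly to a constant function. Its value is holomorphic in $z$ and bounded by $CJ$. For real $z$, integration against a stationary measure and (F2) show that this value is $\Lambda(z)$.
\end{proof}

By Cauchy's estimates, each derivative of $\Lambda$ is bounded near $0$ by a power of $1/p$. Let $e$ be the difference between $\Lambda$ and $\sum_{m\le2M}\phi_mp^m$. Then $e=O(p^{2M})$ by Lemma~\ref{lem4.3}, and Taylor's formula gives
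\[
|e'(p)|\le p^{-M}|e(p+p^M)-e(p)|+p^M\sup_{[p,2p]}|e''|=O(p^{M-K_0}),
\]
with $K_0$ independent of $M$. Since $M$ is arbitrary, $\Lambda'$ has the termwise differentiated expansion to all orders. The same argument applies to $\Lambda'$, and inductively to every derivative. This proves Proposition~\ref{prop4.1}.\qed

\section{Differential transcendence}\label{sec5}
We need a classical fact about power series, which goes back to Hurwitz and to Ritt and Gourin \cite{RG}. We include the short proof.

\begin{lem}\label{lem5.1}
If a formal series $y=\sum a_mp^m\in\C[[p]]$ satisfies a nontrivial algebraic differential equation, then the $a_m$ lie in a finitely generated extension of $\Q$.
\end{lem}

\begin{proof}
Choose a nonzero polynomial $Q(p,y_0,\dots,y_r)$ vanishing at $(p,y,\dots,y^{(r)})$, of least total degree in the $y_j$. Let $q_j\in\C[[p]]$ be $\partial Q/\partial y_j$ evaluated along $y$. By minimality, the $q_j$ are not all zero. Put $e=\min_j(\operatorname{ord}q_j-j)$, and let $b_j$ be the coefficient of $p^{e+j}$ in $q_j$. The polynomial
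\[
\pi(m)=\sum_jb_j\,m(m-1)\cdots(m-j+1)
\]
is nonzero.

Evaluate $Q$ along the truncation $\sum_{l<m}a_lp^l$, and expand about $y$. Terms of second or higher order in the omitted tail are $O(p^{2(m-r)})$. So for large $m$ the coefficient of $p^{m+e}$ is $-\pi(m)a_m$. Hence, for large $m$, $a_m$ lies in the field generated by $a_0,\dots,a_{m-1}$, the $b_j$, and the coefficients of $Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1.3}]
\emph{The case $k=1$.} Subtracting a scalar from $A_1$ changes $\Lambda_1$ by an affine function of $p$. So we may assume $s_1(A_1)=0$.

The numbers $F_w$ and $\phi_m$ depend only on $h$. Call $h$ \emph{good} if it is nonresonant, no $F_w$ vanishes, and $\Q(\phi_1,\phi_2,\dots)$ has infinite transcendence degree over $\Q$. The good vectors form a Borel set. By Lemma~\ref{lem3.2} and Proposition~\ref{prop3.3} for family (I), this set contains all but countably many points of each ray $\{(h_1,t\tau_2,\dots,t\tau_N):t>0\}$ with $h_1$ nonresonant. By Fubini's theorem, almost every $h$ is good.

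For good $h$, the function $\Lambda(p)$ is real analytic on $(0,1)$ by Lemma~\ref{lem2.2} and (F4). If it satisfied a nontrivial algebraic differential equation, then by Proposition~\ref{prop4.1} so would the formal series $\sum\phi_mp^m$. This contradicts Lemma~\ref{lem5.1}.

\emph{General $k$.} Shift $A_1$ so that $s_1(A_1)+\dots+s_k(A_1)=0$. On $\wedge^k\R^n$, the induced action of $A_1$ has the simple eigenvalue $0$, and all its other eigenvalues have negative real part. The eigenline is $\wedge^kU$, where $U$ is the real spectral subspace of the $k$ leading eigenvalues of $A_1$.

In characteristic zero, tensor products of semisimple representations are semisimple \cite[Chapter~I, \S6]{Bou}. So $\wedge^k\R^n$ is a direct sum of irreducible $\mathfrak g$-modules, and exactly one summand $V$ contains $\wedge^kU$. We have $\dim V\ge2$, since otherwise $U$ would be invariant under $\cA$. Hence the case $k=1$ applies to $V$.

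For good $h$, the top exponent on $V$ tends to $0$ with $p$. On each other summand $g_1$ is a strict contraction in some norm, so the top exponent there is below a negative constant for small $p$. Thus $\Lambda_1+\dots+\Lambda_k$ equals the top exponent on $V$ on an interval $(0,p_0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1.4}]
Subspaces are closed convex cones, so $\cA$ is irreducible. By Lemma~\ref{lem3.2} and Proposition~\ref{prop3.3} for family (II), the vector $(t,\dots,t)$ is good for all but countably many $t$. We conclude as in the case $k=1$ above.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor1.5}]
Every $s_k(\bar A)$ is a root of
\begin{equation}\label{eq5.1}
\det\big(2yI-\bar A\otimes I-I\otimes\bar A\big),
\end{equation}
which is a polynomial in $(\alpha,h,y)$ with constant nonzero leading coefficient in $y$. Substituting $\alpha=\alpha(p)$ and $y=\Lambda_1$ gives an analytic function of $p$. By the theorems it is not identically zero, so its zeros are discrete in $(0,1)$.

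Replacing each $A_i$ by $A_i-cI$ subtracts $c\sum_i\alpha_ih_i$ from both $\Lambda_1$ and $s_1(\bar A)$. Choose $c$ so that this amount lies strictly between the two numbers.
\end{proof}

\section{Necessity of the Lie-algebraic condition}\label{sec6}
Theorem~\ref{thm1.3} says nothing about modes whose eigenvalues all have the same real part. These need separate arguments.

\subsection{A mode with a Jordan block}
\begin{lem}\label{lem6.1}
Let $\cA$ be irreducible and $h$ nonresonant. Assume that $A_1$ has purely imaginary spectrum and is not diagonalizable over $\C$. Then there are $c,C>0$ such that, for small $p$,
\[
c\,p\log(1/p)\le\Lambda_1(\alpha(p),h)\le C\,p\log(1/p).
\]
\end{lem}

\begin{proof}
Write $h_1A_1=S+E$ with $S$ semisimple, $E\ne0$ nilpotent and $SE=ES$. Let $H$ be the torus $\overline{\{e^{tS}:t\in\R\}}$, and put $L=\log(1/p)$.

Cut the random product after each rare letter. This gives independent blocks $B=g_ig_1^T$, where $i$ has law $\beta$ and, independently, $T=j$ with probability $p(1-p)^j$. The mean block length is $1/p$. So $\Lambda_1=p\Lambda'$, where $\Lambda'$ is the top exponent of the blocks. Since $\|B^{\pm1}\|\le C(1+T)^n$, we get $\Lambda'\le CL$.

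Let $W$ be a product of $n$ blocks. Successive conditioning gives $n\Lambda'\ge\inf_{|x|=1}\E\log|Wx|$. Fix a unit vector $x$ and condition on the rare letters $i_1,\dots,i_n$. Then $Wx$ is the value of
\[
P(s,\kappa)=g_{i_n}\kappa_ne^{s_nE/p}\cdots g_{i_1}\kappa_1e^{s_1E/p}x,\qquad(s,\kappa)\in\R^n\times H^n,
\]
at $s_l=pT_l$ and $\kappa_l=e^{T_lS}$. All these functions lie in a fixed finite-dimensional space $\mathcal P$ of analytic functions that are polynomial in $s$. Let $\|P\|$ be the largest supremum norm on $H^n$ of a coefficient of a monomial in $s$. The constant term shows that $\|P\|\ge c$.

We claim that $\|P\|\ge c/p$ for at least one choice of $i_1,\dots,i_n$, with $c$ independent of $x$. Consider the coefficients of $s_1,\dots,s_n$. By compactness of the unit sphere, it suffices to show that $E$ cannot annihilate all the vectors $g_{i_j}\kappa_j\cdots g_{i_1}\kappa_1x$ with $0\le j<n$. These vectors and their images under $H$ span the smallest subspace that contains $x$ and is invariant under $H$ and $g_2,\dots,g_N$. Indeed, the spans obtained by increasing $j$ stabilize after at most $n-1$ steps. If $E$, which commutes with $H$, annihilated these vectors, that subspace would also be invariant under $g_1=e^Se^E$. It would then be $\R^n$, forcing $E=0$. The claim follows.

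For a character $\zeta$ of $H$ and $\lambda\in\R$,
\[
\E\big[e^{\mathrm i\lambda pT}\zeta(e^{TS})\big]=\frac{p}{1-(1-p)e^{\mathrm i\lambda p}\zeta(e^S)} .
\]
By Lemma~\ref{lem2.2}, $\zeta(e^S)\ne1$ unless $\zeta$ is trivial. So, as $p\to0$, the law of $(pT,e^{TS})$ tends to the product of the exponential law and Haar measure. A nonzero element of $\mathcal P$ vanishes only on a null set for the limiting law on $\R^n\times H^n$, because $H$ is connected. By compactness of the unit sphere of $\mathcal P$, the conditional probability that $|Wx|<\|P\|/L$ therefore tends to $0$, uniformly in $x$ and the rare letters.

The second moment of $\log|Wx|$ is $O(L^2)$. By the Cauchy--Schwarz inequality, this exceptional event contributes $o(L)$ to the expectation. So the conditional expectation of $\log|Wx|$ is at least $-o(L)$ for every choice of rare letters, and at least $L-o(L)$ for one choice. Hence
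\[
\E\log|Wx|\ge\big((\textstyle\min_i\beta_i)^n-o(1)\big)L
\]
uniformly in $x$, which gives the lower bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm1.2}}
(1)$\Rightarrow$(2). By Lemma~\ref{lem2.1}, on each composition factor $A_i$ is a scalar $c_i$ plus a skew-symmetric map. All Lyapunov exponents of this factor equal $\sum_i\alpha_ih_ic_i$, and so do the real parts of all eigenvalues of $\bar A$ on it. Now apply (F1).

(2)$\Rightarrow$(3). Use the polynomial \eqref{eq5.1}.

(3)$\Rightarrow$(1). Suppose that (3) holds and that some composition factor is not conformal. By (F1), statement (3) holds for that factor. It persists when scalars are subtracted from the modes, since the exponents then change by a polynomial in $(\alpha,h)$. So we may assume that $\cA$ is irreducible, traceless and not conformal, and seek a contradiction.

After any relabelling of the modes, we can choose $\beta$ with $R(p\beta,h,y)\not\equiv0$. Then, for almost every $h$, $R_h(p,y):=R(p\beta,h,y)$ is a nonzero polynomial vanishing at every $(p,\Lambda_k(\alpha(p),h))$. There are three cases.

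\emph{Case 1: some mode, say $A_1$, has an eigenvalue off the imaginary axis.} As $A_1$ is traceless, $s_k(A_1)>s_{k+1}(A_1)$ for some $k$. Sums of $k$ roots of $R_h$ are algebraic over $\R(p)$. So $\Lambda_1+\dots+\Lambda_k$ satisfies a nontrivial polynomial equation with $p$, outside a finite set of values of $p$. This contradicts Theorem~\ref{thm1.3}.

\emph{Case 2: all modes have purely imaginary spectrum, and one of them, say $A_1$, is not diagonalizable.} By Lemma~\ref{lem6.1}, the monomial $p^a\Lambda_1^b$ is of exact order $p^{a+b}\log^b(1/p)$ as $p\downarrow0$. Distinct monomials have distinct orders. So one term of $R_h(p,\Lambda_1)$ dominates the others, and the sum cannot vanish.

\emph{Case 3: all modes are diagonalizable with purely imaginary spectrum.} Let $h$ be nonresonant. By Lemma~\ref{lem2.2}, the closed group generated by the $g_i$ contains every $e^{tA_i}$. If it were compact, the $A_i$ would be skew-symmetric for a common inner product, which is excluded. So (F3) gives
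\begin{equation}\label{eq6.1}
0<\Lambda_1(\alpha,h)\le\max_ih_i\|A_i\| .
\end{equation}
Choose integers $q_j\to\infty$ with $g_1^{q_j}\to g_1$. The vectors $h^{(j)}=(q_jh_1,h_2,\dots,h_N)$ are nonresonant, and $\Lambda_1(\alpha,h^{(j)})\to\Lambda_1(\alpha,h)$ by (F2). Let $d$ be the degree of $R$ in $h_1$. Divide the relation at $h^{(j)}$ by $(q_jh_1)^d$ and let $j\to\infty$. We find that the leading coefficient of $R$ with respect to $h_1$ also vanishes at $\Lambda_1(\alpha,h)$, for all $\alpha$ and all nonresonant $h$.

Repeating this for $h_2,\dots,h_N$ gives a nonzero polynomial $R_0$, free of $h$, such that
\[
R_0(\alpha_2,\dots,\alpha_N,\Lambda_1(\alpha,h))=0
\]
for all $\alpha$ and all nonresonant $h$. Fix $\alpha$ for which $R_0$ is a nonzero polynomial in its last variable. Then $\Lambda_1(\alpha,\cdot)$ takes only finitely many values on nonresonant vectors. This contradicts \eqref{eq6.1} as $h\to0$.

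Thus every composition factor is conformal, and Lemma~\ref{lem2.1} gives (1).\qed

\end{document}
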